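\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate,1]{label=(\arabic*),itemsep=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\Af}{\mathfrak{A}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Mb}{\mathbb{M}}
\newcommand{\Ps}{\mathrm{P}^{\Sc}}
\newcommand{\Do}{\mathsf{do}}
\newcommand{\anc}{\mathsf{Anc}}
\newcommand{\cl}{\mathsf{Cl}}
\newcommand{\dis}{\mathsf{Dis}}
\newcommand{\re}{\mathsf{Re}}
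\newcommand{\pc}{\mathsf{Pc}}
\newcommand{\MAG}{\mathsf{MAG}}
\newcommand{\miid}{\,\|\,}
\newcommand{\huh}{\leftrightarrow}
\newcommand{\suh}{\mathrel{{*}\!\!\to}}
\newcommand{\hus}{\mathrel{\gets\!\!{*}}}
\newcommand{\ouh}{\mathrel{{\circ}\!\!\to}}
\newcommand{\ouo}{\mathrel{{\circ}\!{-}\!{\circ}}}
\newcommand{\ous}{\mathrel{{\circ}\!{-}\!{*}}}
\newcommand{\tuo}{\mathrel{{-}\!{\circ}}}
\newcommand{\tut}{\mathrel{\text{---}}}

\title{A Short Proof of Complete Causal Identification\\ from Ancestral Graphs under Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Mooij showed that their algorithm sIDP, and with it their causal calculus, is complete for identifying causal effects from a partial ancestral graph (PAG) under latent confounding and selection bias. We give a short, self-contained proof of this theorem in the same generality. The two notions that steer the algorithm, regions and fixable buckets, are both described by one closure operator. With this description, an obstruction to identification can be read directly off the PAG whenever the algorithm fails. The same operator reduces the derivation of all steps of the algorithm to two elementary separation statements.
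\end{abstract}

\section{Introduction}

When the causal graph is known, Pearl's calculus \cite{Pearl} derives every identifiable causal effect, and an effect that is not identifiable is certified by a subgraph called a hedge \cite{TP,HV,SP}. Observational data usually determine the graph only up to an equivalence class, which is summarized by a partial ancestral graph (PAG) \cite{RS,Zthesis,Zrules}. For PAGs without selection bias, Zhang \cite{Zreason} gave a sound calculus, Perkovi\'c and coauthors \cite{PTKM} characterized covariate adjustment, and Jaber and coauthors \cite{JZB18,JZB19,JRZB} obtained a complete algorithm and calculus. Chen and Mooij \cite{CM} extended these results to selection bias. Their Theorem~4.15 states that the resulting algorithm, sIDP, and their calculus are complete.

The proof in \cite{CM} builds on the one in \cite{JZB19}, and we know of no other. It is long. From a failed run it constructs a specially oriented maximal ancestral graph (MAG), transfers the failure conditions to that MAG through several inductions on paths, and then deletes nodes until a hedge remains. This suggests the following question.

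\begin{question}
Can the hedge be read directly off the PAG at the point where the algorithm fails?
\end{question}

We show that it can, apart from one case in which a single edge is responsible for the failure.

\subsection{Idea behind the proof}

Edges that are not visible obey a transitivity law: an arrowhead at the start of such an edge is passed on to its end. Call a set closed if it contains all its predecessors along these edges. By transitivity, the closure of a node has just two layers: the district of the node, and the buckets that point into this district by a non-visible edge.

Suppose that sIDP gets stuck on a set $T$ while trying to reach $C\subsetneq T$. Outside the single-edge case, the two stopping conditions imply that $C$ and $T$ are the closures, in $C$ and in $T$, of the same node. The two districts of that node, reduced to one node per bucket, form a hedge.

\subsection{Overview of the results}

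We prove both assertions of \cite[Theorem~4.15]{CM} as Theorem~\ref{thm:main}. Only definitions are taken from \cite{CM}. There are three simplifications.
\begin{enumerate}
\item The argument just sketched (Proposition~\ref{prop:fail}) replaces Lemmas~E.16 and~E.17 of \cite{CM} and the four lemmas that support them. It takes place in the PAG and needs neither a special orientation nor a deletion procedure. It applies equally to the setting of \cite{JZB19}.
\item One short separation lemma replaces the four in \cite[Appendix~E.1]{CM}.
\item The two witnessing models are explicit, with selection acting on an independent coordinate. The completeness theorem for conditional effects \cite{SP} is no longer needed.
\end{enumerate}

Several ingredients are known, although we prove them all here. The division into a single-edge case and a hedge case, and the use of one node per bucket, are due to Jaber, Zhang and Bareinboim \cite{JZB19}. Versions of the transitivity law, of the bucket properties and of the closedness of regions occur in \cite{JZB18,JZB19} and \cite[Appendix~C]{CM}. Our treatment of the single-edge case merges \cite[Lemma~48]{PTKM} with Zhang's construction of a confounder for an invisible edge \cite{Zreason}, and uses the same witness graph as \cite{CM}. Parity models for hedges come from \cite{SP}, and the factorization \eqref{eq:factor} is modeled on \cite{TP}.

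\subsection{Outline}

Section~\ref{sec:pag} recalls PAGs and the calculus. Section~\ref{sec:id} describes the algorithm and deduces the theorem from four propositions. Appendix~\ref{app:aux} develops the closure operator, and Appendix~\ref{app:proofs} proves the propositions. Appendix~\ref{app:sound}, which is not needed for the theorem, shows directly that the instances of the calculus used here are sound.

\section{Causal PAGs}\label{sec:pag}

As in the completeness theorem of \cite{CM}, graphs have no input nodes.

\subsection{Basic framework}

An \textbf{sADMG} $\Af$ is an acyclic directed mixed graph on observed nodes $\Vc$ and selection nodes $\Sc$. A path between $x,y\in\Vc$ is \textbf{inducing} if each interior node is a collider and lies in $\anc(\{x,y\}\cup\Sc)$.

A \textbf{PAG} is a simple graph on $\Vc$ whose edge ends are marked by tails, arrowheads or circles; a star stands for any mark. It is \emph{ancestral}: there is no directed cycle, no almost directed cycle and no $a\suh b\tut c$. It is also \emph{maximal}: no inducing path joins non-adjacent nodes. A \textbf{MAG} is a PAG without circles. A PAG \textbf{represents} $\Af$ if its adjacent pairs are those joined by inducing paths in $\Af$ and, on an edge between $x$ and $y$, a tail at $x$ implies $x\in\anc_\Af(\{y\}\cup\Sc)$ while an arrowhead implies the opposite. The unique MAG representing $\Af$ is $\MAG(\Af)$.

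We call $u\to v$ and $u\ouh v$ \textbf{arrows} from $u$ to $v$, and edges without arrowheads \textbf{flat}. Thus every edge is flat, an arrow, or bidirected.

\begin{definition}[COPAG {\cite[Definition~2.16]{CM}}]
A PAG $\Pf$ representing some sADMG is \textbf{completely oriented} if the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item It is closed under the FCI orientation rules. We use two of them.
\begin{itemize}
\item[R2:] If $c\suh a\to b$, then an edge between $c$ and $b$ has no circle at $b$.
\item[R4:] If $v_0\suh v_1\huh\cdots\huh v_n\hus y$ is a path with $n\ge1$, the nodes $v_1,\dots,v_n$ are parents of $z$, and $v_0$ is not adjacent to $z$, then an edge between $y$ and $z$ has no circle at $y$.
\end{itemize}
\item At a node that carries an arrowhead, every flat edge is $\ouo$.
\item If $c\suh a\ous b$, then $c\suh b$.
\item Zhang's scheme \cite{Zthesis} can be carried out, and its outcomes are MAGs. The scheme turns $\ouh$ into $\to$ and $\tuo$ into $\tut$, turns $\ouo$ into $\tut$ when neither end carries an arrowhead, and gives the remaining $\ouo$ edges any acyclic orientation without unshielded colliders.
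\end{enumerate}
\end{definition}

From now on $\Pf$ is a COPAG. We call the MAGs in (P4) its \textbf{completions}. A completion keeps all tails and arrowheads of $\Pf$, so every sADMG that it represents is represented by $\Pf$. It has the same bidirected edges as $\Pf$, and every arrow becomes a directed edge.

\begin{definition}[Visible edge]
An edge $a\to b$ of $\Pf$ is \textbf{visible} if it has a \emph{witness}: a path $v_0\suh v_1\huh\cdots\huh v_n=a$ with $n\ge1$ such that $v_1,\dots,v_n$ are parents of $b$ and $v_0$ is not adjacent to $b$. All other edges, of any type, are \textbf{non-visible}.
\end{definition}

\subsection{Causal calculus}\label{sec:calculus}

A model is an acyclic structural causal model on $\Vc\cup\Sc$. Its graph records functional dependence and shared exogenous variables. We write $\Ps$ for its kernels conditioned on $X_\Sc=\mathbf 1$, and for $W\subseteq\Vc$ we put $W^c=\Vc\setminus W$ and
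\[
\Qc[W]=\Ps(X_W\miid\Do(X_{W^c})).
\]
Among the models whose graph is represented by $\Pf$, the class $\Mb^+(\Pf)$ consists of those in which every $\Qc[W]$ has a positive density with respect to a product reference measure. The class $\Mb_d^+(\Pf)$ consists of the discrete ones in which the exogenous law and $\Qc[\Vc]$ have full support. A kernel is \textbf{identifiable} in a class if it is determined by $\Qc[\Vc]$ within that class.

Probability calculus consists of marginalizing, conditioning and multiplying kernels. From the causal calculus of \cite[Theorem~3.5]{CM} we need two rules. For disjoint $A,R,C\subseteq W$ they read as follows.
\begin{description}
\item[Rule 2.] From $A\perp I_R\mid R\cup C\cup W^c$, infer $\Qc[W\setminus R](X_A\mid X_C)=\Qc[W](X_A\mid X_R,X_C)$.
\item[Rule 3.] From $A\perp I_R\mid C\cup W^c$, infer $\Qc[W\setminus R](X_A\mid X_C)=\Qc[W](X_A\mid X_C)$.
\end{description}
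Their positivity hypotheses hold in $\Mb^+(\Pf)$. There, equalities of kernels are almost-everywhere equalities of positive densities, so they can be multiplied, divided and integrated.

For $W^c\subseteq G\subseteq\Vc$, the premise $A\perp I_R\mid G$ says that no path from $A$ to $I_R$ is open given $G$ in the manipulated graph $\Pf_{\Do(I_R,W^c)}$. This graph agrees with $\Pf$ on $W$ and has an extra node $I_r$ for each $r\in R$. We use only the following parts of \cite[Definitions~2.25 and~2.27]{CM}.
\begin{enumerate}[label=(S\arabic*)]
\item All marks at nodes of $W^c$ are tails.
\item A neighbor $w$ of $I_r$ lies in $W$. Either $w=r$, or $\Pf$ has a non-visible edge between $r$ and $w$ with no arrowhead at $r$. The edge from $I_r$ has a tail at $w$ only if $w$ lies on an undirected edge of $\Pf$.
\item Each interior node of an open path is a non-collider outside $G$, or a collider with a potentially directed path to $G$. A non-collider has a tail or two circles on the path. A collider has two arrowheads, except that a circle is allowed on an edge to some $I_r$.
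\end{enumerate}
Here a path is \emph{potentially anterior} if no edge has an arrowhead at its earlier node. It is \emph{potentially directed} if, in addition, no edge has a tail at its later node. Paths may have length zero.

\section{Identification algorithm for PAGs}\label{sec:id}

Fix disjoint $A,B\subseteq\Vc$ with $A\neq\emptyset$. The \textbf{effect} is $\Ps(X_A\miid\Do(X_B))$. Let $\Dc$ be the set of nodes that have a potentially anterior path to $A$ avoiding $B$.

\subsection{sIDP: graphical notions and steps}

The following notions refer to the subgraph of $\Pf$ induced on a set $W$. The \textbf{buckets} of $W$ are its connected components under flat edges. They admit a \emph{topological order}, in which all arrows point forward (Lemma~\ref{lem:bucket}). A \textbf{pc-path} is a path of non-visible edges whose interior nodes are colliders. For $X\subseteq W$, let $\pc_W(X)$ be the set of nodes joined to $X$ by pc-paths. The \textbf{region} $\re_W(X)$ is the union of the buckets that meet $\pc_W(X)$. For a bucket $K$, let $E_W(K)$ be the set of nodes outside $K$ reached from $K$ by potentially directed paths. The bucket is \textbf{fixable} if $\pc_W(K)\cap E_W(K)=\emptyset$.

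\begin{remark}[Visibility in subgraphs]
Visibility is always evaluated in $\Pf$ itself, the usual convention (see, e.g., \cite{CtfID}). The theorem requires this reading. Take $w\ouh z\huh b\huh z'$ together with $w'\ouh z'$ and $b\to a$. The effect of $b$ on $a$ is $\Ps(X_a\mid X_b)$. But the algorithm may remove $z,z',w,w'$ first, and it would then fail if visibility were recomputed.
\end{remark}

Given a topological order and a union of buckets $U\supseteq K$, let $q_K[U]$ be the conditional of $X_K$ under $\Qc[U]$ given the buckets of $U$ that precede $K$. The algorithm sIDP \cite[Algorithm~1]{CM} has three steps.
\begin{description}
\item[L0.] Express the effect as the $A$-marginal of $\Qc[\Dc]$.
\item[L1.] Start with $C=\Dc$. If some bucket $K$ of $C$ has $C_1:=\re_C(K)\ne C$, put $C_2=\re_C(C\setminus C_1)$ and recurse on $C_1$ and $C_2$. Obtain $\Qc[C]$ as the product, over the buckets $L$ of $C$, of $q_L[C_1]$ if $L\subseteq C_1$ and of $q_L[C_2]$ otherwise. If there is no such $K$, call $C$ a \emph{leaf}.
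\item[L2.] For each leaf $C$, start with $T=\Vc$. While $T$ has a fixable bucket $K\subseteq T\setminus C$, remove it, using
\[
\Qc[T\setminus K]=\Qc[T](X_E\mid X_{T\setminus E})\otimes\Qc[T](X_{T\setminus(K\cup E)}),\qquad E=E_T(K).
\]
Output \textsc{Fail} if this stops with $T\ne C$.
\end{description}

\subsection{sIDP: completeness}

\begin{theorem}[Main result; {\cite[Theorem~4.15]{CM}}]\label{thm:main}
Let $\Pf$ be a COPAG, and let $A,B\subseteq\Vc$ be disjoint with $A\ne\emptyset$.
\begin{enumerate}
\item If sIDP outputs \textsc{Fail}, then $\Ps(X_A\miid\Do(X_B))$ is not identifiable in $\Mb_d^+(\Pf)$. This is witnessed by two models with the same graph, whose MAG is a completion of $\Pf$.
\item If this kernel is identifiable in $\Mb_d^+(\Pf)$, then it can be derived from $\Qc[\Vc]$ by finitely many steps of the causal calculus and probability calculus.
\end{enumerate}
\end{theorem}

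There are two obstructions to identification. Their names are adapted from \cite{PTKM} and \cite{SP}.

\begin{definition}[Amenability and hedges]
The graph $\Pf$ is \textbf{amenable} if every edge between $b\in B$ and $d\in\Dc$ with no arrowhead at $b$ is visible. A \textbf{hedge}, in $\Pf$ or in an sADMG, is a pair $\emptyset\ne H'\subseteq H\subseteq\Vc$ such that
\begin{enumerate}[label=(H\arabic*)]
\item each of $H$ and $H'$ is connected by the bidirected edges inside it;
\item every node of $H\setminus H'$ sends an arrow to a node of $H$;
\item every node of $H'$ has a path of forward arrows to $A$ within $\Vc\setminus B$;
\item $H$ meets $B$.
\end{enumerate}
\end{definition}

\begin{proposition}[Failure gives an obstruction]\label{prop:fail}
If $\Pf$ is amenable and sIDP fails, then $\Pf$ contains a hedge.
\end{proposition}

\begin{proposition}[An obstruction gives a graph]\label{prop:graph}
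If $\Pf$ contains a hedge or is not amenable, then some sADMG whose MAG is a completion of $\Pf$ contains a hedge.
\end{proposition}

\begin{proposition}[A hedge gives two models]\label{prop:models}
If an sADMG $\Af$ contains a hedge, then two finite models with graph exactly $\Af$ agree on $\Qc[\Vc]$ and differ on the effect. In both, the exogenous law and all $\Qc[W]$ have full support.
\end{proposition}

\begin{proposition}[The steps are derivable]\label{prop:steps}
The identities in L0, L1 and L2 follow from Rules~2 and~3 and probability calculus.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:fail}--\ref{prop:models} give (1). If the effect is identifiable, then sIDP succeeds by (1), and Proposition~\ref{prop:steps} turns its run into a derivation.
\end{proof}

\section{Discussion}

The proof also gives a graphical criterion. Let $\Pf$ be the output of FCI, and let the models range over its Markov equivalence class, which contains the completions \cite{Zthesis}. By Appendix~\ref{app:sound}, a successful run of sIDP returns a correct formula. So the effect is identifiable among positive models exactly when $\Pf$ is amenable and contains no hedge. This is the analogue, under selection bias, of the criterion in \cite{JZB19}.

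We have neither used nor reproved the general separation theorems \cite[Theorems~2.30 and~2.37]{CM}, which also allow input nodes. Completeness for conditional effects, left open in \cite{CM}, is not addressed here.

\appendix

\section{Auxiliary results}\label{app:aux}

The first lemma restates the two orientation rules in the form we need.

\begin{lemma}[Triangles]\label{lem:tri}
Let $y\suh x$, let $x$ send an arrow to $z$, and let $y$ be adjacent to $z$.
\begin{enumerate}
\item We have $y\suh z$.
\item If $x\to z$ is visible, then $y\suh z$ has no circle at $y$. If moreover $y\huh x$ and $y\suh z$ is an arrow, then this arrow is visible.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $x\ouh z$ this is (P3). For $x\to z$, R2 excludes a circle at $z$. A tail would force $z\to y$ by (P2), and $x\to z\to y\suh x$ would be a directed or almost directed cycle in a completion.

(2) Take a witness for $x\to z$. If it contains $y$, an initial segment witnesses $y\to z$. Otherwise append $y$. Then R4 excludes the circle, and under the additional hypotheses the longer path witnesses $y\to z$.
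\end{proof}

\begin{lemma}[Transitivity]\label{lem:trans}
Let $c\suh a$, and let $a$ and $b$ be joined by a non-visible edge with no arrowhead at $a$. Then $c\suh b$. If $c\suh a$ is an arrow, so is $c\suh b$. If $c\suh a$ is non-visible, so is $c\suh b$.
\end{lemma}

\begin{proof}
If $a\ous b$, then (P3) gives $c\suh b$. Otherwise $a\to b$ by (P2). As this edge is not visible, $c$ is adjacent to $b$, and Lemma~\ref{lem:tri}(1) applies.

If $c\suh a$ is an arrow and $b\huh c$, then Lemma~\ref{lem:tri}(1) gives $b\suh a$, which is false. This proves the second claim.

Finally, suppose that $c\suh a$ is non-visible but $c\to b$ has a witness $v_0,\dots,v_n=c$. For $i\ge1$ the edge $v_i\to b$ is visible, so Lemma~\ref{lem:tri}(2) rules out $v_i\huh a$. In particular $v_n$ sends a non-visible arrow to $a$. If $v_i$ does, then $v_{i-1}\suh a$ by the first claim. For $i\ge2$ this edge is an arrow, and it is non-visible, since otherwise Lemma~\ref{lem:tri}(2) would make the arrow from $v_i$ visible. By induction $v_0\suh a$. The first claim now makes $v_0$ adjacent to $b$, a contradiction.
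\end{proof}

\begin{lemma}[Buckets]\label{lem:bucket}
Let $K$ be a bucket of $W$.
\begin{enumerate}
\item If $c\suh a$ for some $a\in K$, then $c\notin K$ and $c\suh b$ for all $b\in K$. These edges are all bidirected, all visible, or all non-visible arrows.
\item The buckets of $W$ have a topological order, and $E_W(K)$ is the union of the other buckets that can be reached from $K$ by arrows.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply Lemma~\ref{lem:trans} in both directions along each flat edge of $K$. By (1), a sequence of buckets, each sending an arrow into the next, lifts to a sequence of arrows ending at any prescribed node of the last bucket. Likewise, a cycle of buckets would lift to a directed cycle in a completion. This gives (2).
\end{proof}

\begin{definition}[Closure and district]
Write $u\leadsto v$ if $u$ and $v$ are joined by a flat edge, a bidirected edge, or a non-visible arrow from $u$ to $v$. A set $U\subseteq W$ is \textbf{closed in $W$} if $w\in W$ and $w\leadsto u\in U$ imply $w\in U$. The \textbf{closure} $\cl_W(X)$ is the smallest such set containing $X$. The \textbf{district} $\dis_W(v)$ is the connected component of $v$ in $W$ under flat and bidirected edges.
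\end{definition}

Closed sets and districts are unions of buckets. If $U$ is closed in $W$ and $W$ is closed in $W'$, then $U$ is closed in $W'$. The next lemma expresses the notions used by sIDP through closures.

\begin{lemma}[Closures]\label{lem:cl}
Let $v\in W$ and $X\subseteq W$.
\begin{enumerate}
\item $\cl_W(v)$ consists of $\dis_W(v)$ and the buckets that send a non-visible arrow into it.
\item $\re_W(X)=\cl_W(X^+)$, where $X^+$ consists of $X$ and the nodes of $W$ that receive a non-visible arrow from $X$.
\item A bucket $K$ of $W$ is fixable if and only if it is disjoint from $\cl_W(E_W(K))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The set described lies in $\cl_W(v)$, so we show that it is closed. The only case to check is a non-visible edge $w\suh u$, where some $u'$ in the bucket of $u$ sends a non-visible arrow to $f\in\dis_W(v)$. Lemmas~\ref{lem:bucket} and~\ref{lem:trans} give non-visible edges $w\suh u'$ and then $w\suh f$. Hence $w$ belongs to the set.

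(2) On a pc-path ending at $x\in X$, every step is a $\leadsto$ step, except that the last edge may be a non-visible arrow out of $x$. This gives ``$\subseteq$''. Conversely, let $z\in X^+$. By (1) and Lemma~\ref{lem:bucket}, each bucket of $\cl_W(z)$ contains $z$ or starts a pc-path that ends with an arrowhead at $z$. If $z\notin X$, append the non-visible arrow from $X$ to $z$. Stopping at the first node in $X$ gives a pc-path from the bucket to $X$.

(3) Put $E=E_W(K)$. Since pc-paths can be reversed, $K$ is fixable if and only if it is disjoint from $\re_W(E)$. Now use (2) and $E^+=E$.
\end{proof}

\section{Proofs for Section~\ref{sec:id}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
By the definition of $\Dc$ and amenability,
\begin{equation}\label{eq:enter}
\text{no flat edge leaves $\Dc$, and every arrow entering $\Dc$ is visible and starts in $B$.}
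\end{equation}
Let L2 stop at $T\supsetneq C$ for a leaf $C$. Regions are closed by Lemma~\ref{lem:cl}(2), so $C$ is closed in $\Dc$. Hence $\Dc$ and $C$ are unions of buckets of $\Vc$. So is $T$, by its construction, and no bucket of $T\setminus C$ is fixable in $T$.

Choose $c$ in the last bucket $K_0$ of $C$, and put
\[
F'=\dis_C(c)\subseteq F=\dis_T(c).
\]

\textbf{Step 1: $C=\cl_C(c)$ and $T=\cl_T(c)$.} Since $C$ is a leaf and $K_0$ sends no arrow into $C$, Lemma~\ref{lem:cl}(2) gives $C=\re_C(K_0)=\cl_C(c)$. In particular $C\subseteq\cl_T(c)$. Suppose that some bucket of $T$ lies outside $\cl_T(c)$, and let $K$ be the last one. Then $E_T(K)$, and hence its closure, lies in $\cl_T(c)$. By Lemma~\ref{lem:cl}(3), $K$ is fixable, a contradiction.

\textbf{Step 2: $F\not\subseteq\Dc$.} By Step~1 and Lemma~\ref{lem:cl}(1), every bucket of $T\setminus F$ sends a non-visible arrow into $F$. If $F\subseteq\Dc$, then \eqref{eq:enter} gives $T\subseteq\Dc$. So $C$ is closed in $T$, and $T=\cl_T(c)\subseteq C$, a contradiction.

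\textbf{Step 3: every bucket $K\subseteq F\setminus F'$ sends an arrow into $F$.} If $K\subseteq C$, this follows from Step~1 and Lemma~\ref{lem:cl}(1). Otherwise $K$ is not fixable, so some $u\in K$ sends arrows to all nodes of a bucket $L$ of $T$. Either $L\subseteq F$, or a node of $L$ sends a non-visible arrow to some $f\in F$. In the latter case $u$ sends an arrow to $f$ by Lemma~\ref{lem:trans}.

\textbf{Step 4: choose one node per bucket.} In each bucket of $F\setminus F'$, choose a node that sends an arrow into $F$. In each bucket of $F'\subseteq\Dc$, choose a node as in (H3). Such a node exists: on a shortest potentially anterior path to $A$ avoiding $B$, no flat edge follows an arrow, by Lemma~\ref{lem:bucket}(1).

Let $H$ be the set of chosen nodes and $H'=H\cap F'$. Lemma~\ref{lem:bucket}(1) gives (H1) and (H2). By Step~2, $F\setminus\Dc$ has a last bucket. Its chosen node sends an arrow into $F\cap\Dc$, so it lies in $B$ by \eqref{eq:enter}. This is (H4).
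\end{proof}

\subsection{Proof of Proposition~\ref{prop:graph}}

\begin{proof}
\textbf{Step 1: construct the graph.} The \emph{canonical graph} of a completion $\Mf$ replaces each $u\tut v$ by $u\to s_{uv}\gets v$ with a new selection node. If $\Pf$ contains a hedge, take any completion $\Mf$ and let $\Af$ be its canonical graph. It contains the same hedge.

Otherwise $\Pf$ is not amenable. Take a shortest potentially anterior path $b=v_0,v_1,\dots,v_n$ from $B$ to $A$ that meets $B$ only in $b$ and starts with a non-visible edge. By Lemma~\ref{lem:bucket}(1), it consists of a chordless flat path followed by arrows; either part may be empty.

The edges oriented in the last stage of (P4) form a chordal graph, since they have an acyclic orientation without unshielded colliders. A chordal graph can be ordered, starting at any node, so that the earlier neighbors of each node are pairwise adjacent \cite{TY}. We can therefore choose a completion $\Mf$ in which no $\ouo$ edge is oriented into $b$. If the bucket of $b$ carries arrowheads, the flat part of the path is directed away from $b$ in $\Mf$, because it acquires no unshielded collider. If not, it is undirected in $\Mf$.

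Let $\Af$ be the canonical graph of $\Mf$ with the following \emph{new} edges: $b\huh v_1$, and $v_i\to v_{i+1}$ whenever $v_i\tut v_{i+1}$ in $\Mf$. Then $H=\{b,v_1\}$ and $H'=\{v_1\}$ form a hedge. It remains to show, in both cases, that $\Mf$ represents $\Af$.

\textbf{Step 2: check the edges of $\Mf$.} Let $\Uc$ be the set of nodes on undirected edges of $\Mf$. They carry no arrowheads in $\Mf$, and the new directed edges form a path inside $\Uc$. So $\Af$ is acyclic, the observed ancestors of $\Sc$ are the nodes of $\Uc$, and directed paths from $\Vc\setminus\Uc$ are the same in $\Af$ and $\Mf$. Hence all marks of $\Mf$ are correct for $\Af$. Adjacent nodes of $\Mf$ are joined in $\Af$ by an edge or by the inducing path through $s_{uv}$.

\textbf{Step 3: check the non-edges.} Suppose that an inducing path $\pi$ of $\Af$ joins nodes $x,y$ that are not adjacent in $\Mf$. It has at least two edges. A node of $\Uc$ receives arrowheads from at most one neighbor in $\Af$, so it is not interior to $\pi$. Nor is any $s_{uv}$, as $u$ and $v$ would then be the ends. Thus the interior nodes lie in $\Vc\setminus\Uc$ and are ancestors of $\{x,y\}$ in $\Mf$.

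Since $\Mf$ is maximal, $\pi$ uses a new edge, and this edge has an end outside $\Uc$. So it is $b\huh d$, where $d=v_1$ and $b\to d$ is in $\Mf$. Write $\pi$ as $x=u_0,\dots,u_m=b,d,\dots,y$. It suffices to find in $\Mf$ an edge $x\suh d$ or an edge $u_i\huh d$ with $1\le i<m$. Using it as a shortcut gives an inducing path in $\Mf$, contradicting maximality.

If $m=0$, take $b\to d$. Let $m\ge1$, and suppose that there is no such edge $u_i\huh d$. The edges $u_1\huh\cdots\huh u_m$ belong to $\Pf$. By Lemma~\ref{lem:trans}, for $i=m,\dots,1$ in turn, $u_i$ and $d$ are joined in $\Pf$ by a non-visible edge with no arrowhead at $u_i$. Hence $x\suh d$ as soon as $\Pf$ contains some $x\suh u_i$. It contains $x\suh u_1$ unless $x\ouo u_1$. In that case $u_1\ne b$ by the choice of $\Mf$, and Lemma~\ref{lem:bucket}(1) gives $x\huh u_2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:models}}

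\begin{proof}
All sums are modulo $2$. The exogenous variables are independent bits, either \emph{fair} or \emph{biased} (equal to $1$ with probability $1/3$). A sum $\sigma$ of $m$ biased bits is not fair, since $\mathbb E(-1)^\sigma=3^{-m}$. Each $X_v$ consists of up to three bits $N_v,Y_v,Z_v$. Each of these has its own private noise, which gives full support.

\textbf{Step 1: graph and selection.} Attach a fair bit to every node and every bidirected edge of $\Af$. For $v\in\Vc\cup\Sc$, let $N_v$ be the sum of the bits at $v$ and at its bidirected edges, plus the sum of $N_u$ over its parents $u$. Put $X_s=N_s$ for $s\in\Sc$. The bits $Y,Z$ below use separate noise and only edges of $\Af$ inside $\Vc$. So both models have graph exactly $\Af$, and under every intervention $(Y,Z)$ is independent of $N$, hence of the selection.

\textbf{Step 2: the hedge.} Extend a bidirected spanning tree $\tau'$ of $H'$ to a bidirected spanning tree $\tau$ of $H$. Take fair bits $\xi_e$ for $e\in\tau$ and biased bits $\varepsilon_v$ for $v\in H$. For each $u\in H\setminus H'$ choose a child $\kappa(u)\in H$. In the first model,
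\begin{equation}\label{eq:parity}
Y_v=\sum_{\kappa(u)=v}Y_u+\sum_{e\in\tau,\ e\ni v}\xi_e+\varepsilon_v\qquad(v\in H).
\end{equation}
The second model keeps these equations on $H\setminus H'$. For $v\in H'$ it uses $Y_v=\sum_{e\in\tau',\,e\ni v}\xi_e+\varepsilon_v$, and it adds $|H\setminus H'|$ further biased bits at one node of $H'$.

The node sums of fair edge bits on a tree are uniform on the vectors with sum $0$. The map $y\mapsto(y_v+\sum_{\kappa(u)=v}y_u)_{v\in H}$ is triangular, hence bijective, and its coordinates add up to $\sum_{H'}y_v$. So in the first model $\sum_{H'}Y_v$ is a sum of $|H|$ biased bits, and given this value $Y$ is uniform. The same holds in the second model. Indeed, the tree $\tau'$ gives this law for $Y_{H'}$, and $Y_{H\setminus H'}$ is independent of it and uniform, because each node of $H\setminus H'$ has its own edge of $\tau\setminus\tau'$ leading toward $H'$.

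Now set all bits of $X_B$ to $0$ by intervention. In the second model $\sum_{H'}Y_v$ is unchanged, as $H'\cap B=\emptyset$. In the first, let $J$ be the set of $v\in H$ whose chain $v,\kappa(v),\dots$ reaches $H'$ without meeting $B$. Then $H'\subseteq J\subsetneq H$, and any $u\notin J$ with $\kappa(u)\in J$ lies in $B$. Summing \eqref{eq:parity} over $J$ gives
\[
\sum_{v\in H'}Y_v=\sum_{e\in\tau,\ |e\cap J|=1}\xi_e+\sum_{v\in J}\varepsilon_v.
\]
This is fair, because some edge of $\tau$ leaves $J$.

\textbf{Step 3: carry the difference to $A$.} Let $G\supseteq H'$ be the set of nodes with a directed path to $A$ within $\Vc\setminus B$. Choose a child $\lambda(u)\in G$ for each $u\in G\setminus A$. With new biased bits $\eta_v$, put in both models
\[
Z_v=\sum_{\lambda(u)=v}Z_u+\mathbf 1_{H'}(v)\,Y_v+\eta_v\qquad(v\in G).
\]
The two models still agree on $\Qc[\Vc]$. But $\sum_AZ_v=\sum_{H'}Y_v+\sum_G\eta_v$, so under the intervention this function of $X_A$ is fair in the first model and not in the second.
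\end{proof}

\subsection{Proof of Proposition~\ref{prop:steps}}

\begin{lemma}[Two separations]\label{lem:sep}
Let $U\subseteq W\subseteq\Vc$ and $R=W\setminus U$.
\begin{enumerate}
\item If every edge between $R$ and $U$ has an arrowhead at its end in $R$, then $U\perp I_R\mid W^c$. By Rule~3, $\Qc[U]$ is the $U$-marginal of $\Qc[W]$.
\item If $U$ is closed in $W$ and a bucket $K\subseteq U$ sends no arrow into $W$, then $K\perp I_R\mid K^c$. By Rule~2, $\Qc[U](X_K\mid X_{U\setminus K})=\Qc[W](X_K\mid X_{W\setminus K})$.
\end{enumerate}
\end{lemma}

\begin{proof}
In either case suppose that there is an open path, and take a shortest one. By (S1) and (S3) it has the form $I_r,w_1,\dots,w_n$ with all $w_i\in W$.

(1) There are no colliders, since no potentially directed path enters $W^c$. By (S2), $w_1\in R$. As $w_n\in U$, some edge is $w_i\hus w_{i+1}$. The non-collider $w_i$ then has a tail on its other edge, which for $i>1$ is $w_{i-1}\gets w_i$ by (P2). Repeating this, $w_1$ carries an arrowhead and has a tail on the edge to $I_r$. This contradicts (S2) and (P2).

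(2) Here $w_n\in K$, and the other $w_i$ are conditioned on, so they are colliders. As $K$ sends no arrow into $W$, we have $w_1\huh\cdots\huh w_n$. By (S2), $r=w_1$ or $r\leadsto w_1$. Closedness gives $r\in U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
Fix a topological order on $W$. By Lemma~\ref{lem:sep}(1), deleting the buckets after $K$ does not change $q_K[\cdot]$. After this deletion Lemma~\ref{lem:sep}(2) applies, and so
\begin{equation}\label{eq:factor}
q_K[U]=q_K[W]\qquad\text{whenever $K\subseteq U$ and $U$ is closed in $W$.}
\end{equation}

\textbf{L0} is Lemma~\ref{lem:sep}(1) with $U=\Dc$ and $W=\Vc\setminus B$.

\textbf{L1} follows from the chain rule $\Qc[C]=\bigotimes_Lq_L[C]$ and \eqref{eq:factor}, since $C_1$ and $C_2$ are closed in $C$ and cover it.

\textbf{L2.} Order $T$ so that it ends with $K$ followed by the buckets of $E$. For a bucket $L$ before $K$, deleting the later buckets shows that $q_L[T\setminus K]=q_L[T]$. By Lemma~\ref{lem:cl}(3), $U=\cl_T(E)$ misses $K$, so it is closed in both $T$ and $T\setminus K$. For $L\subseteq E$, \eqref{eq:factor} therefore gives $q_L[T\setminus K]=q_L[U]=q_L[T]$. Hence $\Qc[T\setminus K]=\bigotimes_{L\ne K}q_L[T]$, which is the formula in L2.
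\end{proof}

\section{Additional discussion: soundness}\label{app:sound}

The proof of Theorem~\ref{thm:main} is now complete. Our derivations use the calculus only through Lemma~\ref{lem:sep}. We check here that these instances are true in the underlying models, so that the correctness of the derived formulas does not rest on \cite{CM} either. The hypothesis below holds for every represented graph with the independence model from which $\Pf$ was oriented, because FCI orients all unshielded colliders. The closing left--right argument is of a kind used in \cite{ARS,Zthesis}.

\begin{proposition}
Let $\Pf$ represent $\Af$, and suppose that every unshielded collider of $\Mf=\MAG(\Af)$ is a collider in $\Pf$. Form $\Af_{\Do(I_R,W^c)}$ by adding $I_r\to r$ for $r\in R$ and deleting the edges into $W^c$. Then both separations of Lemma~\ref{lem:sep} hold in this graph as $d$-separations, with $\Sc$ added to the conditioning set. Hence both identities follow from Pearl's calculus.
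\end{proposition}

\begin{proof}
(1) On an open path from $I_R$ to $U$, let $u$ be the first node in $U$ and $r\in R$ the last observed node before it. Only colliders in $\Sc$ lie between them. So they are adjacent in $\Pf$, with an arrowhead at $r$. But $r$ is an ancestor of $u$ or of a collider of the path, so $r\in\anc_\Af(\{u\}\cup\Sc)$, a contradiction.

(2) Write $x\approx y$ if $\Af$ has an inducing walk between $x$ and $y$ with arrowheads at both ends. Such a walk contains an inducing path, so $x$ and $y$ are adjacent. An inducing path with a tail at $x$ makes $x$ an ancestor of $\{y\}\cup\Sc$. Hence arrowheads of $\Mf$ appear on the corresponding inducing paths. In particular $x\huh y$ in $\Mf$ implies $x\approx y$. Also, $x\approx y$ excludes a visible edge $x\to y$: concatenating along its witness would make the first node of the witness adjacent to $y$.

All interior nodes of a shortest open path from $K$ to $I_R$ are colliders, and every edge of $\Pf$ between $K$ and $W\setminus K$ has an arrowhead in $K$. Such a path therefore yields a sequence $v_0\approx\cdots\approx v_n$ in $W$ from $K$ to $R$. Take a shortest sequence of this kind. Its interior lies in $U\setminus K$, it has no bidirected chord in $\Mf$, and
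\begin{equation}\label{eq:min}
\text{for $l\ge j+2$, not all of $v_{j+1},\dots,v_{l-1}$ lie in $\anc_\Af(\{v_j,v_l\}\cup\Sc)$.}
\end{equation}
So its interior nodes are colliders in $\Mf$. In $\Pf$ there is an arrowhead at $v_0$, and the last edge is an arrow to $v_n$, because it is non-visible and $U$ is closed. Thus $n\ge2$ and $v_0\huh\cdots\huh v_n$ in $\Mf$. Call an interior node \emph{bad} if it is not a collider in $\Pf$. Then $v_{n-1}$ is bad.

The neighbors of a bad $v_i$ are adjacent by hypothesis, and their edge in $\Mf$ must be directed. Say that $v_i$ \emph{looks right} if $v_{i+1}\to z:=v_{i-1}$. Let $v_{i+1},\dots,v_l$ be the maximal run of parents of $z$ in $\Mf$. We claim that it contains a bad node.

Suppose not. Then $v_l\to z$ is visible in $\Pf$. For $l=n$ this holds because $U$ is closed. For $l<n$ it follows from Lemma~\ref{lem:trans}, since $v_{l+1}$ is not adjacent to $z$: an edge between them would point into $z$ in $\Mf$, and so would be a bidirected chord or extend the run. By Lemma~\ref{lem:tri}(2), visibility passes down the run to $v_{i+1}\to z$, and $v_i$ has no circle on its edge to $z$. As $v_i$ is bad, $z\suh v_i\ous v_{i+1}$. Now (P3) gives $z\suh v_{i+1}$, a contradiction.

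The mirror claim holds when $v_i$ looks left. In that case the run cannot reach $v_0$, which has no child in $W\setminus K$. So the first bad node looks right and the last looks left. Hence there are successive bad nodes $v_j,v_i$ with $j<i$, of which $v_j$ looks right and $v_i$ looks left. Each lies in the other's run. Thus $v_i$ is a parent of $v_{j-1}$, and $v_j,\dots,v_{i-1}$ are parents of $v_{i+1}$. This contradicts \eqref{eq:min}.
\end{proof}

\end{document}
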